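# What Does Forgetting Cost? Minimax Regret in Partially Observable Markov Games without Perfect Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of a player in an imperfect information game under bandit feedback when its information sets need not form a tree. For *every* information structure, the regret against an adaptive adversary over a large number $T$ of episodes is $\sqrt{KT}$, up to logarithms and powers of the horizon. Here $K$ is the value of an explicit design problem. With $X$ information sets and $A$ actions, perfect recall gives $K\approx XA$. For a player who remembers its actions but forgets observations, $K$ can be as small as $X^{1/2+o(1)}$ and as large as order $X^2A$. Consequently, the $X\sqrt{AT}$ rate proved for IXOMD, which is loose on a fixed tree, is the minimax rate when the adversary may choose a new perfect-recall tree in each episode.

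## 1 Introduction

We consider a player who learns an episodic imperfect information game from its own trajectories and rewards. The game has horizon $H$, and the player has $X$ information sets and $A$ actions. Kozuno et al. (2021) introduced IXOMD for this problem. It is never told the game tree, and its regret is $\widetilde O(X\sqrt{AT})$ even if an adversary changes the game between episodes. Throughout, $\widetilde O$ hides polynomials in $H$ and $\log(XA/\delta)$, where $\delta$ is the failure probability.

This guarantee requires all the games to share one tree. We ask what happens if *the adversary also picks the tree*: every game has perfect recall, but the history leading to a given information set changes over time. Poker abstractions that keep the betting sequence and forget earlier cards (Waugh et al., 2009) have this form. Once the moves of chance and the opponent's pure strategy are fixed, such a game has perfect recall, with a tree that depends on those choices. The general question is which quantity replaces $XA$ when a player forgets.

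**Perfect recall.** Bai et al. (2022) attained the $\widetilde O(\sqrt{XAT})$ rate conjectured by Kozuno et al., using a balanced exploration policy (Farina et al., 2020). Fiegel et al. (2023) and Zhang (2026) removed the knowledge of the tree and sharpened the dependence on $H$. Their lower bounds concern particular trees. Lower bounds for each tree are known under full feedback (Fan et al., 2024; Soleymani et al., 2026).

**Imperfect recall, full feedback.** Lanctot et al. (2012) and Kroer and Sandholm (2016) give guarantees when merged histories have similar payoffs and transitions. We assume no such similarity.

**Imperfect recall, bandit feedback.** Two reductions are available. Running a perfect-recall algorithm on complete histories gives $\widetilde O(\sqrt{NT})$, where $N$ counts the possible trajectories. Treating pure policies as experts (Auer et al., 2002; Neu, 2015) gives $\widetilde O(\sqrt{XA^HT})$. The factor $A^H$ also appears in the policy search bounds of Kearns et al. (1999). We show that both reductions can be polynomially suboptimal on the same structure.

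| Algorithm | Recall | Regret, up to $\widetilde O$ | Optimal on |
|---|---|---|---|
| Kozuno et al. (2021) | perfect | $X\sqrt{AT}$ | |
| Bai et al. (2022), Fiegel et al. (2023), Zhang (2026) | perfect | $\sqrt{XAT}$ | worst-case trees |
| The same, on complete histories | any | $\sqrt{NT}$ | some structures |
| Exp4-IX (Neu, 2015) | any | $\sqrt{XA^HT}$ | some structures |
| **MultiIX (this paper)** | any | $\sqrt{KT}$ | **every structure** |

*Table 1: Regret bounds under bandit feedback. We always have $K\le\min\{HN,XA^H\}$.*

Our contributions are the following.

- We define the *effective size* $K$ of an information structure and give an algorithm, MultiIX, with regret $\widetilde O(\sqrt{KT})$ with high probability. In self-play it learns a mixed Nash equilibrium.
- We prove a matching lower bound for every structure and large $T$. It holds even for learners who use complete histories during play.
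- We compute $K$ exactly for bucket abstractions. We also show that the worst-case regret is $\widetilde\Theta(X\sqrt{AT})$ when the adversary picks the tree.

These results are statistical. MultiIX knows the information structure and in general takes exponential time.

## 2 Preliminaries

**Information structure.** The information sets are $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_H$, and the action set $\mathcal A$ has size $A\ge2$. A trajectory is a sequence $\tau=(x_1,a_1,\dots,x_H,a_H)$ with $x_h\in\mathcal X_h$. An *information structure* is a nonempty set $\mathcal T$ of trajectories in which all actions are legal: if $(x_1,a_1,\dots,x_h)$ is a prefix of a member of $\mathcal T$, then so is its extension by any action. We assume that every information set occurs, and we write $N=|\mathcal T|\le(XA)^H$.

The structure has *perfect recall* if $x_h$ determines the whole preceding history. It has *action recall* if $x_h$ determines $a_1,\dots,a_{h-1}$. Our two theorems need neither property.

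**Policies.** Let $\Pi=\mathcal A^{\mathcal X}$ be the set of pure policies. We put $\pi_\tau=1$ if $\pi$ *follows* $\tau$, meaning that $\pi(x_h)=a_h$ for all $h$, and $\pi_\tau=0$ otherwise. A history-dependent policy and an environment are described by their plans
$$\mu_\tau=\prod_h\mu(a_h\mid x_1,a_1,\dots,x_h),\qquad p_\tau=\prod_hp(x_h\mid x_1,a_1,\dots,a_{h-1}),$$
where the environment stays within $\mathcal T$. Let $\mathcal M$ and $\mathcal P$ be the two sets of plans. Each is the convex hull of its deterministic members (Kuhn, 1953). In particular, a mixed strategy $P\in\Delta(\Pi)$ has the plan $\mu_\tau=\mathbb E_{\pi\sim P}[\pi_\tau]$. The trajectory has law $p_\tau\mu_\tau$, so
$$\sum_\tau p_\tau\mu_\tau=1\qquad\text{for all }p\in\mathcal P,\ \mu\in\mathcal M.\tag{1}$$

**Learning procedure and regret.** In episode $t$, the learner chooses $\mu^t\in\mathcal M$ from its past trajectories and rewards. By Kuhn's theorem, further private randomization would not affect our lower bounds. The adversary knows the learner and the past. It chooses a partially observable Markov game with rewards in $[0,1]$ at each step, together with an opponent's strategy, so that the learner's trajectories lie in $\mathcal T$.

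This choice determines a plan $p^t\in\mathcal P$ and the mean return $r^t_\tau\in[0,H]$ given each trajectory. The learner observes its trajectory $\tau^t$ and its return $R^t$. Its regret is
$$\mathfrak R^T=\max_{\pi\in\Pi}\sum_{t=1}^T\sum_\tau(\pi_\tau-\mu^t_\tau)\,p^t_\tau r^t_\tau .$$
We write $\mathbb E_t$ for the expectation given the past and the adversary's choice for episode $t$.

**Effective size.** Let $\mathcal T(\pi,x)$ be the set of trajectories that pass through $x$ and are followed by $\pi$. We define
$$K=\min_{\rho\in\mathcal M}\ \max_{\pi\in\Pi}\ \sum_{x\in\mathcal X}\ \max_{\tau\in\mathcal T(\pi,x)}\frac1{\rho_\tau},\tag{2}$$
where an empty maximum is zero. The minimum exists by compactness and lower semicontinuity. One can view $\rho$ as an exploration policy. Each information set that $\pi$ can reach is charged once, at the price of its least explored trajectory.

In the *bucket abstraction* with sizes $n_1,\dots,n_H$, the information set at step $h$ is $(a_1,\dots,a_{h-1},o_h)$. The bucket $o_h$ takes $n_h$ values, and all bucket sequences are possible. The following proposition is proved in Appendix A.

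**Proposition 1** (values of $K$).

1. *Every structure satisfies $\sqrt{XA}\le K\le\min\{HN,XA^H\}$. Under action recall, $K\le X^2A$.*
2. *Under perfect recall, $XA/2\le N\le K\le HXA$.*
3. *A bucket abstraction has $K=A^H\sum_hn_h\prod_{i<h}\min(n_i,A)$. This equals $XA^H$ when $n_1,\dots,n_{H-1}\ge A$.*
4. *There are structures with action recall, $A=2$ and $X\to\infty$ for which $K=X^{1/2+o(1)}$ and $N\ge X^{1-o(1)}$.*

**Remark 1.** Take $A$ buckets at every step. Forgetting past buckets reduces the number of information sets from about $A^{2H-1}$ to about $A^H$. Yet $K$ lies between $A^{2H}$ and $HA^{2H}$ in both cases. This abstraction therefore shrinks the policy table and leaves the minimax regret essentially unchanged.

## 3 Multiscale Implicit Exploration (MultiIX)

> **Algorithm 1: MultiIX**
>
> **Input:** a minimizer $\rho$ of (2) and a parameter $\gamma>0$.
>
> For $t=1,\dots,T$:
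> 1. Compute $P^t\in\Delta(\Pi)$ by (6), and let $\mu^t$ be its plan.
> 2. Draw a pure policy from $P^t$, play it, and observe $\tau^t$ and $R^t$.
> 3. Form the loss estimate $\widetilde\ell^{\,t}$ by (4).
>
> **Output:** $\overline P=\frac1T\sum_tP^t$.

The policy $\rho$ may depend on complete histories, but it is never played. It only sets learning rates.

### 3.1 Levels and traces

Every trajectory is followed by some pure policy, so $1/\rho_\tau\le K$. We give $\tau$ the *level*
$$j(\tau)=\lceil\log_2(1/\rho_\tau)\rceil\in\{0,\dots,J\},\qquad J=\lceil\log_2K\rceil .$$
The *trace* $\phi_j(\pi)\subseteq\mathcal X\times\mathcal A$ consists of the pairs $(x_h,a_h)$ that occur on level-$j$ trajectories followed by $\pi$. A policy follows a level-$j$ trajectory exactly when all pairs of that trajectory belong to its trace $\phi_j$.

An information set $x$ appears in $\phi_j(\pi)$ at most once, and only if $\mathcal T(\pi,x)$ has a member of level $j$. Summing a geometric series for each $x$ gives
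$$\sum_j2^j|\phi_j(\pi)|\le2\sum_x\max_{\tau\in\mathcal T(\pi,x)}2^{j(\tau)}\le4K.\tag{3}$$
Thus a policy has a short description on the rarely explored trajectories.

### 3.2 Loss estimation

The loss of $\pi$ is $\ell^t(\pi)=\sum_\tau\pi_\tau p^t_\tau(1-r^t_\tau/H)$. Let $y^t=1-R^t/H\in[0,1]$ and $\gamma_j=2^{-j}\gamma$. We use implicit exploration (Kocák et al., 2014; Neu, 2015) with an offset that depends on the level:
$$\widetilde\ell^{\,t}(\pi)=\frac{\pi_{\tau^t}\,y^t}{\mu^t_{\tau^t}+\gamma_{j(\tau^t)}}.\tag{4}$$

### 3.3 Policy update

For $s\subseteq\mathcal X\times\mathcal A$, let $m(s)=e^{-1}(XA)^{-|s|}$. These weights sum to $e^{-1}(1+1/(XA))^{XA}\le1$. Let $P_j$ be the law of $\phi_j(\pi)$ under $\pi\sim P$. Our regularizer is the convex, nonnegative function
$$\Psi(P)=\sum_{j=0}^J2^j\sum_sP_j(s)\log\frac{P_j(s)}{m(s)}.$$
By (3) and $2^{J+1}\le4K$, its value at the point mass on any $\pi$ satisfies
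$$\Psi(\pi)=\sum_j2^j\bigl(1+|\phi_j(\pi)|\log(XA)\bigr)\le4K\log(eXA).\tag{5}$$
The update is
$$P^t\in\arg\min_{P\in\Delta(\Pi)}F_t(P),\qquad F_t(P)=2\gamma\sum_{u<t}\langle P,\widetilde\ell^{\,u}\rangle+\Psi(P).\tag{6}$$

Using one learning rate per scale is in the spirit of algorithmic chaining (Cesa-Bianchi et al., 2017). The convex program (6) has $A^X$ variables. Even optimizing a known one-player game is NP-hard without perfect recall (Koller and Megiddo, 1992).

## 4 Theoretical Analysis of MultiIX

**Theorem 2** (upper bound). *Let $\delta\in(0,1)$, $\iota=\log(8eXA/\delta)$ and $\gamma=\sqrt{2K\iota/T}$. For every structure and every adversary, with probability at least $1-\delta$,*
$$\mathfrak R^T\le8H\sqrt{KT\iota}.$$

The value of a fixed zero-sum game is bilinear in the mixed strategies. Hence the exploitability gap of the average strategies is the sum of the two regrets divided by $T$.

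**Corollary 2.1.** *Suppose both players of a zero-sum game run MultiIX, with effective sizes $K_{\max}$ and $K_{\min}$. With probability at least $1-2\delta$, their outputs form an $\varepsilon$-Nash equilibrium in mixed strategies, with*
$$\varepsilon=\widetilde O\Bigl(\sqrt{(K_{\max}+K_{\min})/T}\Bigr).$$

### 4.1 Proof of Theorem 2

We use the decomposition of Kozuno et al. (2021). The regret against $\pi$, divided by $H$, equals
$$\underbrace{\sum_t\langle P^t,\ell^t-\widetilde\ell^{\,t}\rangle}_{\text{BIAS 1}}+\underbrace{\sum_t\bigl(\widetilde\ell^{\,t}(\pi)-\ell^t(\pi)\bigr)}_{\text{BIAS 2}}+\underbrace{\sum_t\bigl(\langle P^t,\widetilde\ell^{\,t}\rangle-\widetilde\ell^{\,t}(\pi)\bigr)}_{\text{REGRET}}.$$
Let $b^t=\gamma_{j(\tau^t)}/(\mu^t_{\tau^t}+\gamma_{j(\tau^t)})\in[0,1]$.

**Lemma 3** (BIAS 1). *With probability at least $1-\delta/2$, we have $\text{BIAS 1}+\sum_tb^t\le2\gamma T+3\sqrt{T\iota/2}$.*

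*Proof.* Since $2^{-j(\tau)}\le\rho_\tau$, equation (1) gives
$$\mathbb E_t[b^t]\le\sum_\tau p^t_\tau\gamma_{j(\tau)}\le\gamma\sum_\tau p^t_\tau\rho_\tau=\gamma.$$
Also $\langle P^t,\ell^t\rangle=\mathbb E_t[y^t]$ and $\langle P^t,\widetilde\ell^{\,t}\rangle=y^t(1-b^t)\ge y^t-b^t$. The left side of the claim is therefore at most $\sum_t(\mathbb E_t[y^t]-y^t+2b^t)$. The Azuma–Hoeffding inequality, applied to $2b^t-y^t\in[-1,2]$, finishes the proof. ∎

**Lemma 4** (BIAS 2). *With probability at least $1-\delta/2$, we have $\text{BIAS 2}\le2K\iota/\gamma$ for all $\pi$ simultaneously.*

*Proof.* Fix $j$ and $s$. Let $U$ be the set of level-$j$ trajectories whose pairs all lie in $s$, and put
$$\widetilde z^{\,t}=\frac{\mathbb I\{\tau^t\in U\}\,y^t}{\mu^t_{\tau^t}+\gamma_j},\qquad z^t=\sum_{\tau\in U}p^t_\tau(1-r^t_\tau/H).$$
As in Neu (2015), the inequality $v/(1+v/2)\le\log(1+v)$ for $v\ge0$ implies
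$$2\gamma_j\widetilde z^{\,t}\le\log\bigl(1+2\gamma_j\mathbb I\{\tau^t\in U\}\,y^t/\mu^t_{\tau^t}\bigr).$$
Thus $\mathbb E_t[e^{2\gamma_j\widetilde z^{\,t}}]\le1+2\gamma_jz^t\le e^{2\gamma_jz^t}$. By Markov's inequality,
$$\sum_t(\widetilde z^{\,t}-z^t)\le\frac{2^j}{2\gamma}\log\frac{2^{J+2-j}}{\delta\,m(s)}$$
except with probability $2^{j-J-2}\delta\,m(s)$. These probabilities sum over $(j,s)$ to at most $\delta/2$.

Given $\pi$, add the bounds over $j$ with $s=\phi_j(\pi)$. The left sides sum to BIAS 2. Since
$$\sum_j2^j\log(2^{J+2-j}/\delta)\le2^{J+1}\log(8/\delta),$$
the right sides sum to at most $(\Psi(\pi)+4K\log(8/\delta))/(2\gamma)$. Now apply (5). ∎

**Lemma 5** (REGRET). *For every $\pi$, we have $\text{REGRET}\le2K\iota/\gamma+\sum_tb^t$.*

*Proof.* Each $P^t_j$ has full support on the image of $\phi_j$. Otherwise, moving mass $\epsilon$ to a missing trace would change $F_t$ by at most $2^j\epsilon\log\epsilon+O(\epsilon)$, which is negative for small $\epsilon$. So $F_t$ is differentiable at $P^t$, and first-order optimality gives
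$$F_t(P)\ge F_t(P^t)+\sum_j2^j\,\mathrm{KL}(P_j\|P^t_j)\qquad\text{for all }P.$$
Keep only the term $j=j(\tau^t)$. The estimate $\widetilde\ell^{\,t}$ is a function of $\phi_j$, so the Gibbs variational formula yields
$$\min F_{t+1}-\min F_t\ge-2^j\log\langle P^t,e^{-2\gamma_j\widetilde\ell^{\,t}}\rangle\ge2\gamma\Bigl(\langle P^t,\widetilde\ell^{\,t}\rangle-\gamma_j\langle P^t,(\widetilde\ell^{\,t})^2\rangle\Bigr).$$
The last step uses $\log v\le v-1$ and $e^{-v}\le1-v+v^2/2$ for $v\ge0$. Moreover, $\gamma_j\langle P^t,(\widetilde\ell^{\,t})^2\rangle\le b^t$. Sum over $t$, and use $\min F_1\ge0$, $\min F_{T+1}\le F_{T+1}(\pi)$ and (5). ∎

Together, the three lemmas give
$$\mathfrak R^T/H\le4K\iota/\gamma+2\gamma T+3\sqrt{T\iota/2}\le8\sqrt{KT\iota}.$$
This proves Theorem 2.

## 5 A Lower Bound for Every Information Structure

**Theorem 6** (lower bound). *For every structure, every $T$ and every learner, there is an adaptive adversary for which*
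$$\mathbb E[\mathfrak R^T]\ge\frac1{192}\left(\frac{\sqrt{KT}}{11H\log(eN)\log(eK)}-N\right).$$
*All its games are deterministic and pay only at the last step. If the structure has action recall, each of them has perfect recall.*

**Remark 2.** Both logarithms are $O(H\log(XA))$. Theorems 2 and 6 therefore match up to the hidden factors once $T$ exceeds a threshold of order $\widetilde O(N^2/K)$. Under perfect recall, this threshold is $\widetilde O(XA)$.

**Corollary 6.1** (the adversary picks the tree). *Suppose each episode may be any perfect-recall game whose information sets at step $h$ belong to $\mathcal X_h$. Then regret $8HX\sqrt{AT\iota}$ is attainable with probability at least $1-\delta$. Conversely, for all $A$ and $H$ there is a set $\mathcal X$, with $A^{H-1}\le X\le3A^{H-1}$, on which every learner can be forced to have*
$$\mathbb E[\mathfrak R^T]\ge X\sqrt{AT}/2304\qquad\text{whenever }T\ge16X^2A.$$

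Appendix B obtains this worst-case rate, up to a factor $O(H)$, with an oblivious adversary.

### 5.1 Proof of Theorem 6

A *witness* consists of a step $h$, an action $a_0$, a plan $p\in\mathcal P$, a law $Q\in\Delta(\Pi)$, and a set $\mathcal C$ of pairs $(\pi,x)$ with $Q(\pi)>0$, $x\in\mathcal X_h$ and $\pi(x)\ne a_0$. Its value $\Gamma$ is defined by
$$q_\tau=\sum_{(\pi,x)\in\mathcal C}Q(\pi)\,\mathbb I\{\tau\in\mathcal T(\pi,x)\}\le1,\qquad\Gamma=\sum_{(\pi,x)\in\mathcal C}Q(\pi)\sqrt{\sum_{\tau\in\mathcal T(\pi,x)}\frac{p_\tau}{q_\tau}}.$$
We first turn any witness into an adversary. We then find a witness whose value is close to $\sqrt K$.

The adversary places random signs on trajectories and erases each sign as soon as the learner has seen it. The learner gains nothing from these signs, whereas the best policy in hindsight does. To keep signs hidden, the adversary penalizes any trajectory on which the learner's plan exceeds $2q_\tau$. Dani and Hayes (2006) used a similar threshold rule against Exp3.

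**Lemma 7** (from a witness to an adversary). *For every witness and every learner, an adversary using deterministic games with last-step rewards forces $\mathbb E[\mathfrak R^T]\ge(\Gamma\sqrt T-N)/192$.*

*Proof.* **The adversary.** Let $\mathcal T'=\{\tau:8Tp_\tau q_\tau\ge1\}$. For $\tau\in\mathcal T'$, put $L_\tau=\lceil1/(8p_\tau q_\tau)\rceil\le T$. Assign to $\tau$ a collection of $\lfloor T/L_\tau\rfloor$ disjoint windows of $L_\tau$ consecutive episodes.

Index all windows by $i$. Window $i$ has a trajectory $\tau(i)$, a set of episodes $I_i$, and an independent uniform sign $\xi_i\in\{\pm1\}$. Define
$$e_i^t=\mathbb I\{t\in I_i,\text{ and }\tau^u\ne\tau(i)\text{ for all }u\in I_i\text{ with }u<t\},\qquad d^t_\tau=\mathbb I\{\tau\in\mathcal T',\ \mu^t_\tau>2q_\tau\}.$$
In episode $t$, the adversary independently draws a deterministic plan $p^t$ with mean $p$. At the last step it pays
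$$r^t_\tau=\frac12+\frac14\Bigl(\sum_{i:\tau(i)=\tau}e^t_i\xi_i-d^t_\tau\Bigr)\in[0,1].$$

We use the following *flip property*. Reverse $\xi_i$ while fixing all other randomness, including the variables used to sample actions. The learner's observations in the two runs agree until it receives the reward for its first play of $\tau(i)$ in $I_i$. Hence $e^t_i$ and $e^t_i\mu^t$ are unchanged for every $t$.

**The learner's return.** The flip property gives $\mathbb E[e^t_i\mu^t_{\tau(i)}\xi_i]=0$. The plan $p^t$ is independent of the signs and the past. So the learner's expected total return is $T/2-D/4$, where
$$D=\mathbb E\sum_{t,\tau}p_\tau\mu^t_\tau d^t_\tau .$$
Let $D_i$ be the part of this sum with $\tau=\tau(i)$ and $t\in I_i$. Then $\sum_iD_i\le D$. For $t\in I_i$ and $\tau=\tau(i)$, a union bound gives
$$\Pr(e^t_i=0)\le\sum_{u\in I_i,\,u<t}p_\tau\,\mathbb E[\mu^u_\tau]\le2(L_\tau-1)p_\tau q_\tau+D_i\le\frac14+D_i.\tag{7}$$

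**The comparator.** For $c=(\pi,x)\in\mathcal C$, let $W_c=\{i:\tau(i)\in\mathcal T(\pi,x)\}$ and
$$\sigma_c^2=\sum_{i\in W_c}(L_{\tau(i)}p_{\tau(i)})^2,\qquad\alpha_{c,i}=\frac{L_{\tau(i)}p_{\tau(i)}}{\sigma_c}\le1\quad(i\in W_c).$$
Let $f_c$ be $\frac12+\frac16\sum_{i\in W_c}\alpha_{c,i}\xi_i$, clipped to $[0,1]$.

Draw $\pi\sim Q$ and modify it at step $h$. If $c=(\pi,x)\in\mathcal C$, keep the action $\pi(x)$ with probability $f_c$. In all other cases, replace it by $a_0$. No trajectory in $\mathcal T'$ uses $a_0$ at step $h$. Given the signs, the modified policy therefore follows $\tau\in\mathcal T'$ with probability
$$\sum_{c=(\pi,x)\in\mathcal C}Q(\pi)f_c\,\mathbb I\{\tau\in\mathcal T(\pi,x)\}\le q_\tau .$$
Its expected number of penalties is at most $\mathbb E\sum_{t,\tau}p_\tau q_\tau d^t_\tau\le D/2$. The best pure policy earns at least the average return of this random one, so
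$$4\,\mathbb E[\mathfrak R^T]\ge\frac D2+\sum_{c=(\pi,x)\in\mathcal C}Q(\pi)\sum_{i\in W_c}p_{\tau(i)}\sum_{t\in I_i}\mathbb E[e^t_i\xi_if_c].\tag{8}$$

**The gain from the signs.** By the flip property, $\mathbb E[e^t_i\xi_if_c]=\mathbb E[e^t_i\Delta]$, where
$$\Delta=\tfrac12\bigl(f_c|_{\xi_i=1}-f_c|_{\xi_i=-1}\bigr)\ge0.$$
By Chebyshev's inequality, $|\sum_{i'\in W_c\setminus\{i\}}\alpha_{c,i'}\xi_{i'}|\le2$ with probability at least $3/4$. On this event no clipping occurs, and $\Delta=\alpha_{c,i}/6$. With (7), we obtain
$$\mathbb E[e^t_i\xi_if_c]\ge\frac{\alpha_{c,i}}6\Bigl(\frac12-D_i\Bigr)\ge\frac{\alpha_{c,i}}{12}-\frac{D_i}6.$$
Substitute this in (8). The negative terms total
$$\frac16\sum_iq_{\tau(i)}p_{\tau(i)}L_{\tau(i)}D_i\le\frac3{16}D,$$
because $q_\tau p_\tau L_\tau\le9/8$. They are absorbed by $D/2$, and thus
$$\mathbb E[\mathfrak R^T]\ge\frac1{48}\sum_{c=(\pi,x)\in\mathcal C}Q(\pi)\,\sigma_c.$$

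Finally, $\lfloor T/L_\tau\rfloor L_\tau^2p_\tau^2\ge TL_\tau p_\tau^2/2\ge Tp_\tau/(16q_\tau)$ on $\mathcal T'$. Subadditivity of the square root gives
$$4\sigma_c\ge\sqrt{\sum_{\tau\in\mathcal T(\pi,x)}\frac{Tp_\tau}{q_\tau}}-\sum_{\tau\in\mathcal T(\pi,x)\setminus\mathcal T'}\sqrt{\frac{Tp_\tau}{q_\tau}}.$$
Multiply by $Q(\pi)$ and sum over $\mathcal C$. The first term becomes $\Gamma\sqrt T$. The second becomes $\sum_{\tau\notin\mathcal T'}\sqrt{Tp_\tau q_\tau}\le N$. ∎

In $\Gamma$, the mass $p_\tau$ is shared among the pairs containing $\tau$ in proportion to $Q$. A dual solution of (2) may share it very differently. We smooth the inner maximum in (2) to make the shares comparable. This resembles the proportional allocations of Agrawal et al. (2018).

**Lemma 8** (existence of a witness). *Some witness has $\Gamma\ge\sqrt K/(11H\log(eN)\log(eK))$.*

*Proof.* Put $k=\log(eN)$, so that $k>1$ and $N^{1/k}\le e$. For $w\in(0,\infty)^{\mathcal T}$, define
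$$v_{\pi,x}(w)=\Bigl(\sum_{\tau\in\mathcal T(\pi,x)}w_\tau^k\Bigr)^{1/k},\qquad\Phi(w)=\max_\pi\sum_xv_{\pi,x}(w),\qquad G(w)=\max_{p\in\mathcal P}\sum_\tau\frac{p_\tau}{w_\tau}.$$
We ignore pairs with $\mathcal T(\pi,x)=\emptyset$. Both $\Phi$ and $G$ are finite maxima of smooth convex functions. They satisfy $\Phi(w)\ge\max_\tau w_\tau$ and $G(w)\ge\max_\tau1/w_\tau$. Hence $\Phi+G$ has a minimizer $w$. Rescaling shows that $\Phi(w)=G(w)=:\lambda$ and that $\lambda^2=\min\Phi G$.

**Comparison with $K$.** We claim that
$$K\le\lambda^2\le eK.\tag{9}$$
For the upper bound, evaluate at $1/\rho$, where $\rho$ attains (2). There $G=1$ by (1), and $\Phi\le N^{1/k}K$.

For the lower bound, assign values to prefixes by backward induction. A full trajectory gets $1/w_\tau$. A prefix ending in an information set gets the sum of the values of its extensions by one action. Any other prefix gets the maximum over its extensions by one information set. The empty prefix then has value $G(w)=\lambda$.

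Let $\rho'$ choose actions in proportion to these values. Along a trajectory, each numerator in the product defining $\rho'_\tau$ is at least the next denominator. So $\rho'_\tau\ge1/(\lambda w_\tau)$, and $K\le\lambda\Phi(w)=\lambda^2$.

**Optimality conditions.** The subdifferential of a finite maximum of smooth convex functions is the convex hull of the active gradients. Since $0\in\partial\Phi(w)+\partial G(w)$, there are $p\in\mathcal P$ and a law $Q$ on the maximizers in $\Phi(w)$ such that, for all $\tau$,
$$\frac{p_\tau}{w_\tau^2}=\sum_{(\pi,x):\,\tau\in\mathcal T(\pi,x)}Q(\pi)\Bigl(\frac{w_\tau}{v_{\pi,x}}\Bigr)^{k-1}.\tag{10}$$

**Choice of $\mathcal C$.** The weights $Q(\pi)v_{\pi,x}$ sum to $\lambda$, and every $v_{\pi,x}$ lies in $[1/\lambda,\lambda]$. By (9), this range is covered by $M\le2k\log(eK)$ intervals whose endpoints have ratio $e^{1/k}$.

Choose a step $h$ and an interval that together carry weight at least $\lambda/(HM)$. Among these pairs, let $a_0$ be the value of $\pi(x)$ carrying the least weight. Discard the pairs with $\pi(x)=a_0$ or $Q(\pi)=0$. The remaining set $\mathcal C$ has weight at least $\lambda/(2HM)$.

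Fix $(\pi,x)\in\mathcal C$ and write $v=v_{\pi,x}$. Every pair $(\pi',x')\in\mathcal C$ has $v_{\pi',x'}\le e^{1/k}v$. Restricting (10) to $\mathcal C$ gives $p_\tau\ge q_\tau w_\tau^{k+1}/(ev^{k-1})$. By the power mean inequality,
$$\sum_{\tau\in\mathcal T(\pi,x)}\frac{p_\tau}{q_\tau}\ge\frac1{ev^{k-1}}\sum_{\tau\in\mathcal T(\pi,x)}w_\tau^{k+1}\ge\frac{N^{-1/k}v^{k+1}}{ev^{k-1}}\ge\frac{v^2}{e^2}.$$
Therefore $\Gamma\ge\lambda/(2eHM)$. The claim follows from (9) and $4e<11$. ∎

Lemmas 7 and 8 give the inequality in Theorem 6. In a deterministic game, the past actions determine the whole history, so action recall implies perfect recall. This completes the proof.

### 5.2 Proof of Corollary 6.1

For the upper bound, let $\mathcal T$ contain all trajectories. A perfect-recall game needs $X\ge A^{H-1}$, so $K\le XA^H\le X^2A$ and Theorem 2 applies.

For the lower bound, take the bucket abstraction with $n_1=\dots=n_{H-1}=A$ and $n_H=1$. It has $A^{H-1}\le X\le3A^{H-1}$ and $N=A^{2H-1}$. Identify actions and buckets with $\mathbb Z_A$, the last bucket being $0$. Let $Q$ draw a uniform $\beta\in\mathbb Z_A^H$ and play $o_h+\beta_h$ at each step. Let $p$ draw buckets uniformly.

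Take $h=H$, $a_0=0$, and all admissible pairs. Each of their sets $\mathcal T(\pi,x)$ is a single trajectory, with $p_\tau=A^{1-H}$ and $q_\tau=A^{-H}$. Hence
$$\Gamma=(1-1/A)A^{H-1}\sqrt A\ge\sqrt N/2.$$
For $T\ge16N$, Lemma 7 gives regret at least $\sqrt{NT}/768$, using perfect-recall games only. It remains to note that $X^2A/9\le N\le X^2A$. ∎

## 6 Conclusion

Without perfect recall, the number of information sets no longer determines how hard a game is to learn. The effective size $K$ does: for large $T$, the minimax regret is $\widetilde\Theta(\sqrt{KT})$ on every information structure. In particular, improving the rate of IXOMD from $X\sqrt{AT}$ to $\sqrt{XAT}$ relies on the episodes sharing a tree. Perfect recall within each episode is not enough.

We have not determined the minimax regret below the threshold of Remark 2, or its value on each structure against oblivious adversaries. We also do not know whether $\sqrt{KT}$ is attainable without knowing the structure.

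## Appendix A. Proof of Proposition 1

We say that $\pi$ *reaches* $x$ if $\mathcal T(\pi,x)\ne\emptyset$.

**Part 1.** The uniform policy gives $K\le XA^H$. Action recall implies $X\ge A^{H-1}$, and hence $K\le X^2A$.

Factor the uniform law on $\mathcal T$ by the chain rule as $p^\star_\tau\rho^\star_\tau=1/N$. By (1), $\sum_\tau\pi_\tau/\rho^\star_\tau=N$ for every $\pi$. Each trajectory passes through $H$ information sets, so $K\le HN$.

A deterministic environment has $A^H$ trajectories. By (1), any $\rho$ gives one of them $\rho_\tau\le A^{-H}$, so $K\ge A^H$. A uniformly random pure policy reaches any given $x$ with probability at least $A^{1-H}$, so $K\ge XA^{1-H}$. Multiplying the two bounds gives $K^2\ge XA$.

**Part 2.** Perfect recall gives $N=A|\mathcal X_H|$ and $|\mathcal X_{h+1}|\ge A|\mathcal X_h|$. Thus $XA/2\le N\le XA$, and the upper bound follows from Part 1.

The last step contributes exactly $\sum_\tau\pi_\tau/\rho_\tau$ to (2). Under perfect recall, $\rho^\star$ is the plan of a mixture of pure policies. Averaging over this mixture, and using (1) and Cauchy–Schwarz, gives
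$$\max_\pi\sum_\tau\frac{\pi_\tau}{\rho_\tau}\ge\sum_\tau\frac{\rho^\star_\tau}{\rho_\tau}=\frac1N\sum_\tau\frac1{p^\star_\tau\rho_\tau}\ge N.$$

**Part 3.** A pure policy generates at most $\prod_{i<h}\min(n_i,A)$ action sequences of length $h-1$. It therefore reaches at most $S=\sum_hn_h\prod_{i<h}\min(n_i,A)$ information sets, and the uniform $\rho$ gives $K\le A^HS$.

Let $\pi$ use as many distinct actions as possible after each action sequence. It reaches exactly $S$ information sets. Choose one trajectory from each nonempty $\mathcal T(\pi,x)$.

Identify $\mathcal A$ with $\mathbb Z_A$. Adding a vector $\beta\in\mathbb Z_A^H$ to the actions is a symmetry of the structure. It maps $\pi$ to another pure policy and each chosen $\tau$ to $\tau+\beta$. For any $\rho$, equation (1) gives $\sum_\beta\rho_{\tau+\beta}=1$. So the mean of $1/\rho_{\tau+\beta}$ over $\beta$ is at least $A^H$. Averaging over the shifted policies gives $K\ge A^HS$.

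**Part 4.** Fix an integer $g\ge1$, and let $A=2$ and $H=g^2+g+1$. Each information set consists of the past actions and the current observation. The episode has three phases.

- In each of the first $g$ steps, the player observes $g$ bits. Together they form a password.
- In the next $g^2$ steps, it observes nothing.
- At the last step, it observes any one of $2^{g^2}$ symbols if its previous $g^2$ actions spelled the password. Otherwise it observes a blank.

Then $X=2^{2g^2+O(g)}$ and $N\ge2^{2g^2}$.

Let $\rho$ be the equal mixture of the uniform policy and the policy that spells the password and is otherwise uniform. We have $\rho_\tau\ge2^{-H-1}$ always, and $\rho_\tau\ge2^{-g-2}$ if $\tau$ shows a symbol.

A pure policy generates at most $2^g$ action sequences of each length below $H$. So it reaches at most $2^{g^2+g}$ information sets that show a symbol, and at most $H2^{2g}$ others. Therefore
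$$K\le2^{g^2+2g+2}+H2^{2g+H+1}=2^{g^2+O(g)}.$$
Part 1 gives the matching lower bound. ∎

## Appendix B. Oblivious Adversaries

**Proposition 9.** *Suppose $A^{H-1}\ge H^2$. There is a bucket abstraction with $A^{H-1}\le X\le10A^{H-1}$ such that the following holds for $T\ge X^2A$. Every learner has expected regret at least $X\sqrt{AT}/(1280H)$ against some sequence of perfect-recall games fixed in advance.*

*Proof.* Put $n=\lceil A^{H-1}/H^2\rceil$ and $n_h=\lceil4nH/A^{h-1}\rceil$. Then $X\le4nH^2+2A^{H-1}\le10A^{H-1}$ and $T\ge nA^H$. Let $\Delta=\frac1{16}\sqrt{nA^H/T}$.

For $i=1,\dots,n$, independently draw a uniform bucket sequence $o^i$ and a uniform action sequence $\theta^i$. Game $i$ shows the buckets $o^i$. At the last step it pays a Bernoulli reward with mean $\frac12+\Delta\,\mathbb I\{(a_1,\dots,a_H)=\theta^i\}$. Each game has perfect recall. Play the games in rotation, so that game $i$ occurs $T_i\le2T/n$ times.

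The optimal trajectories of two games share their information set at step $h$ with probability $1/(n_hA^{h-1})\le1/(4nH)$. So each optimal trajectory is disjoint from all the others with probability at least $3/4$. One pure policy follows all these isolated trajectories. The best policy thus earns at least $T/2+3\Delta T/4$ in expectation.

For the learner, we use the argument of Auer et al. (2002). Condition on all the draws except $\theta^i$. Let $Z_\theta$ count the plays of $\theta$ in game $i$. Let $\mathbb E_\theta$ refer to $\theta^i=\theta$, and let $\mathbb E_0$ refer to the variant in which game $i$ pays fair coins.

Since $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, the chain rule and Pinsker's inequality give
$$\mathbb E_\theta[Z_\theta]\le\mathbb E_0[Z_\theta]+T_i\Delta\sqrt{2\,\mathbb E_0[Z_\theta]}.$$
The average over $\theta$ is at most $T_i\bigl(A^{-H}+\Delta\sqrt{2T_i/A^H}\bigr)\le5T_i/8$. The expected regret is therefore at least
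$$\frac{\Delta T}8=\frac{\sqrt{nA^HT}}{128}\ge\frac{X\sqrt{AT}}{1280H}.$$
Some realization of the games attains at least this average. ∎
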